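# Selecting features without estimating their minimum mean squared error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the regression function of a bounded response is a Lipschitz function of $k$ out of $d$ features. A rule chooses $k$ features from $n$ i.i.d. observations, and its loss is the resulting increase in the minimum mean squared error. We determine the minimax order of this loss for all fixed $1\le k<d$. For $k\le4$ it is $n^{-4/(k+4)}$, with no condition on the distribution of the features beyond boundedness. For $k\ge5$ it is $(n\log n)^{-2/k}$ under the same conditions, and $n^{-8/(3k+4)}$ if the $k$-dimensional marginals have unknown densities bounded away from zero and infinity. Under these density bounds, and for every $k\ne4$, selection is possible at a polynomially faster rate than estimation of the minimum mean squared error.

**Key words:** Feature selection, minimax rate, nearest neighbor permutation, nonparametric regression, residual variance.

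**MSC 2020:** primary 62G08, secondary 62C20.

## 1 Introduction

Consider a feature vector $X=(X^{(1)},\dots,X^{(d)})\in[0,1]^d$ and a response $Y$ with $|Y|\le1$. For $I\subseteq\{1,\dots,d\}$ let $X^I$ be the corresponding subvector, and put

$$m(X)=\mathbf E\{Y|X\},\qquad m_I(X)=\mathbf E\{Y|X^I\},\qquad L^*(I)=\mathbf E\{(Y-m_I(X))^2\}.$$

Write $L^*$ for the minimum mean squared error of all $d$ features. The price of keeping only the features in $I$ is

$$\Delta(I)=L^*(I)-L^*=\mathbf E\{(m(X)-m_I(X))^2\}.$$

Devroye, Györfi, Schäfer and Walk [6] studied the estimation of $L^*$ from i.i.d. data $(X_1,Y_1),\dots,(X_n,Y_n)$. They rearranged the nearest neighbor graph into a permutation and obtained the rate $\max\{n^{-1/2},n^{-2/k}\}$ for a Lipschitz regression function of $k$ variables. Their motivation was that a choice among sets of features calls for accurate estimates of their errors. We ask whether it does. *How small can $\Delta(\widehat I)$ be made for a data-dependent set $\widehat I$, and is it limited by the accuracy with which $L^*$ can be estimated?*

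Fix $1\le k<d$. Let $\mathcal D$ be the class of distributions such that

$$m(X)=f(X^{I^*})\quad\text{a.s.}$$

for some $k$-element set $I^*$ and some $f$ with $|f(u)-f(v)|\le|u-v|$. For fixed $\Lambda>1$, let $\mathcal D_\Lambda$ be the subclass in which every $X^I$ with $|I|=k$ has a density on $[0,1]^k$ with values in $[1/\Lambda,\Lambda]$. No smoothness is required of these densities or of the conditional variance of $Y$. Some features may nearly substitute for others, and $I^*$ need not be unique. For a class $\mathcal C$ put

$$R_n(\mathcal C)=\inf_{\widehat I}\ \sup_{\mathcal C}\ \mathbf E\,\Delta(\widehat I),$$

where $\widehat I$ ranges over all, possibly randomized, rules that output $k$ features. Theorems 1–5 give the following orders, with matching upper and lower bounds.

| | $k\le4$ | $k\ge5$ |
|---|---|---|
| $R_n(\mathcal D)$ | $n^{-4/(k+4)}$ | $(n\log n)^{-2/k}$ |
| $R_n(\mathcal D_\Lambda)$ | $n^{-4/(k+4)}$ | $n^{-8/(3k+4)}$ |

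In contrast, no estimate of $L^*$ on $\mathcal D_\Lambda$ has an exponent better than $\min\{1/2,2/k\}$, even if $I^*$ is known (Theorem 1). The selection exponent on $\mathcal D_\Lambda$ is strictly larger for every $k\neq4$.

On $\mathcal D$, the errors of the competing sets cannot be estimated at any rate at all. Indeed, by Theorem 1 of [6] there is no rate for the minimum mean squared error of pairs $(Z,Y)\in\{1,2,\dots\}\times\{0,1\}$. Taking $X=(Y,1/Z,0,\dots,0)$ gives a member of $\mathcal D$ in which that error equals $L^*(\{2,\dots,k+1\})$.

The exponent $8/(3k+4)$ has a combinatorial explanation. When the design density is unknown, three nearby observations need not reveal which of two feature sets is correct. A chain of four observations does.

Nearest neighbor estimates of $L^*$ were developed further by Liitiäinen, Corona and Lendasse [13] and by Devroye et al. [5], who also test whether a feature can be dropped. Eirola et al. [8] and Azadkia and Chatterjee [2] use such statistics for selection. Fitting a regression estimate on every set and validating it on held-out data gives $\mathbf E\Delta(\widehat I)=O(n^{-2/(k+2)})$ (cf. Györfi et al. [9]). The closest optimality results we know concern recovery of the relevant variables under a separation condition, in white noise or with a known design density; see Comminges and Dalalyan [4] and Ingster and Stepanova [10]. The exponent $4/(k+4)$ is the familiar one of signal detection.

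The effect of a rough design density on functional estimation was brought out by Robins et al. [16]. For constant conditional variance, see Aronow and Lopatto [1] and Dobriban et al. [7]. Statistics of order four occur in the conditional independence tests of Canonne et al. [3] and Neykov, Balakrishnan and Wasserman [14]. There the four points share one cell, whereas our chains alternate between two partitions.

Throughout, $n$ is sufficiently large, and $c,C$ denote positive constants depending only on $d,k,\Lambda$ and, where it appears, $\varepsilon$.

## 2 Limits on the rate of convergence

Our lower bounds use priors that are independent over small regions, as in Robins et al. [17], and match their moments. Moment matching under a rough design is also the method of [1]. Part (b) of the first theorem is included for comparison. Its exponent is the one suggested by [16], and we claim no novelty for it.

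**Theorem 1** *(a) For every $k\ge1$,*

$$R_n(\mathcal D_\Lambda)\ge c\max\{n^{-4/(k+4)},\,n^{-8/(3k+4)}\}.$$

*(b) For every $\varepsilon>0$ and every estimate $\phi_n$, even one that is given $I^*$,*

$$\sup_{\mathcal D_\Lambda}\mathbf E|\phi_n-L^*|\ge c\max\{n^{-1/2},\,n^{-2/k-\varepsilon}\}.$$

**Proof.** Put $I_l=\{1,\dots,k+1\}\setminus\{l\}$. We may assume $d=k+1$. For larger $d$, append independent uniform coordinates. Every $k$-set other than $I_l$ is then no better than some $I_{l'}$ with $l'\ne l$.

*Step 1: A family of distributions.* Let

$$\mathbb T=\Big\{x\in[0,1)^{k+1}:\ \sum_i x^{(i)}\in\mathbb Z\Big\},$$

with its uniform distribution $\mu_0$. Deleting any one coordinate maps $\mathbb T$ bijectively onto $[0,1)^k$ and carries $\mu_0$ to the uniform distribution.

Let $K$ be an integer and $h=c_0K^{-1/k}$, where $c_0>0$ is a small constant. There are $K$ points $z\in[5h,1-5h]^{k+1}$ with coordinate sum $1+3h$ and mutual distances at least $10h$. Call them *sites*. To each site attach the $k$-dimensional balls

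$$B_0=\Big\{z+hw:\ |w|\le1,\ \sum_iw^{(i)}=0\Big\},\qquad B_l=B_0-3he_l\quad(1\le l\le k+1),$$

where $e_l$ is the $l$-th unit vector. On each ball we use $w$ as a local coordinate. The balls $B_l$, $l\ge1$, of all sites are disjoint subsets of $\mathbb T$, each of $\mu_0$-measure $c/K$. The ball $B_0$ lies off $\mathbb T$, and deleting coordinate $l$ identifies it with $B_l$.

Each site receives a probability vector $p=(p_0,p_1,p_2)$ and a vector $\xi=(\xi_0,\xi_1,\xi_2)\in[-1,1]^3$. Put $\xi_l=0$ for $l\ge3$. To obtain the law of $X$ from $\mu_0$, redistribute the mass of $B_1\cup B_2$ over $B_0,B_1,B_2$ in the proportions $p$, uniformly on each ball. Let $Y\in\{-1,1\}$, with

$$m=\gamma h\,\xi_t(1-|w|)\ \text{ on }B_t,\qquad \gamma=\frac1{2\sqrt{k+1}},$$

and $m=0$ elsewhere.

The density bounds hold if every $p$ lies in a small neighborhood of $(0,\frac12,\frac12)$. Let $\mathcal P$ be a nonempty, relatively open set of strictly positive probability vectors in this neighborhood.

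Project onto the coordinates $I_l$, where $l\in\{1,2\}$. Since $|w^{I_l}|\ge2\gamma|w|$ for vectors with zero sum, two facts hold.

1. Two points of the same projected ball are at distance at least $2\gamma h|w-w'|$.
2. A point of a projected ball is at distance at least $2\gamma h(1-|w|)$ from the outside of that ball.

Hence, if $\xi_0=\xi_l$ at every site, then $m$ is a 1-Lipschitz function of $X^{I_l}$.

On the other hand, suppose that the vectors $p$ come from a fixed finite subset of $\mathcal P$. For any $l$, given a value of $X^{I_l}$ in the projection of $B_l$, both $B_0$ and $B_l$ have conditional probability bounded below. Therefore

$$\Delta(I_l)\ge\frac{ch^2}{K}\sum_{\text{sites}}(\xi_0-\xi_l)^2,\qquad 1\le l\le k+1.\tag{1}$$

*Step 2: Comparing two mixtures.* Draw $(p,\xi)$ independently at the sites, either from $\pi_1$ or from $\pi_2$. Assume that these finitely supported laws have the same $p$-marginal and are invariant under $\xi\mapsto-\xi$. Assume also that, for some $r\ge2$, they give the same mixed law to $r-1$ observations from $B_0\cup B_1\cup B_2$ at one site. We claim that the squared Hellinger distance between the two mixed laws of the data satisfies

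$$H^2\le16Kh^4(n/K)^r.\tag{2}$$

The allocation of observations to the sets $B_0\cup B_1\cup B_2$ is independent of the parameters. Given this allocation, the sites are independent, and the remaining observations have a fixed law. A site with $j<r$ observations contributes nothing.

For $j\ge r$, compare each mixture with the law having the same design and independent fair signs as responses. Condition on $p$, on the design points, and on $\xi$ up to its sign. The likelihood ratio is then

$$\frac12\prod_{i=1}^j(1+y_iu_i)+\frac12\prod_{i=1}^j(1-y_iu_i),\qquad |u_i|\le h,$$

so the $\chi^2$-divergence is at most $\cosh(jh^2)-1$. The squared Hellinger distance is at most the minimum of this number and 2, hence at most $2j^2h^4$. By convexity and the triangle inequality, the site contributes at most

$$8j^2h^4\le16h^4\,j(j-1)\cdots(j-r+1).$$

The count $j$ is binomial with mean at most $n/K$. Subadditivity of $H^2$ over independent components gives (2).

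Choose $K$ as a sufficiently large constant times $n^{rk/((r-1)k+4)}$, rounded up. Then every test between the two mixtures has error probabilities summing to at least $1/2$, and

$$h^2\asymp n^{-2r/((r-1)k+4)}.\tag{3}$$

*Step 3: Two priors for selection.* Suppose that, for $l=1,2$, the prior $\pi_l$ always has $\xi_0=\xi_l$, and that with positive probability $\xi_0\ne\xi_{l'}$ for all $l'\ne l$. By (1) and the law of large numbers, every choice other than $I_l$ then costs at least $ch^2$, with probability tending to one. Step 2 yields $R_n(\mathcal D_\Lambda)\ge ch^2$.

For $r=2$, fix $p^\circ\in\mathcal P$ and take $\xi=\pm(1,1,0)$ under $\pi_1$ and $\xi=\pm(1,0,1)$ under $\pi_2$. This gives the first bound in (a).

For $r=4$, put

$$\Phi(p,\xi)=(p_sp_tp_u\xi_s\xi_t)_{s,t,u\in\{0,1,2\}}.$$

Let $\mathcal K_l$ be the convex cone generated by these vectors with $p\in\mathcal P$, $\xi\in\mathbb R^3$ and $\xi_0=\xi_l$. We show that a linear form which is nonnegative on $\mathcal K_1$ and nonpositive on $\mathcal K_2$ vanishes on both. Composed with $\Phi$, such a form reads

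$$F(p,\xi)=\sum_{s\le t}p_sp_t\,a_{st}(p)\,\xi_s\xi_t,$$

where the $a_{st}$ are homogeneous linear functions.

Fix $p\in\mathcal P$. The quadratic form $F(p,\cdot)$ is nonnegative on the plane $\xi_0=\xi_1$ and nonpositive on the plane $\xi_0=\xi_2$. It thus vanishes at $(1,1,1)$. By semidefiniteness, this vector is $F$-orthogonal to both planes, and hence to all of $\mathbb R^3$. It follows that

$$F=\sum_{s<t}b_{st}(p)(\xi_s-\xi_t)^2,\qquad b_{st}=-\tfrac12p_sp_ta_{st}.$$

The coefficient of $\xi_0^2$ gives $b_{01}+b_{02}=p_0^2a_{00}$, and there are two analogous equations. These are equations between homogeneous cubics on $\mathcal P$, so they hold identically.

The monomial $p_0p_1^2$ occurs neither in $b_{02}$ nor in $p_0^2a_{00}$, so it does not occur in $b_{01}$. By symmetry, $b_{st}=\alpha_{st}p_0p_1p_2$ for all $s<t$. The three equations now say that any two of $\alpha_{01},\alpha_{02},\alpha_{12}$ sum to zero. Thus $F=0$.

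By the supporting hyperplane theorem, the convex cone $\mathcal K_1-\mathcal K_2$ is therefore a linear subspace. In particular, it contains the negative of

$$\Phi(p^\circ,(1,1,0))-\Phi(p^\circ,(1,0,1)).$$

Nonnegative coefficients can be absorbed into $\xi$. We thus obtain two finite lists of pairs $(p,\xi)$ with equal sums of $\Phi$. The first has $\xi_0=\xi_1$ throughout and contains $(p^\circ,(1,1,0))$. The second has $\xi_0=\xi_2$ throughout and contains $(p^\circ,(1,0,1))$.

Add entries $(p,0)$ until the lists have the same multiset of vectors $p$. Scale all $\xi$ by a common factor into $[-1,1]^3$. Let $\pi_l$ pick a uniform entry of list $l$ and multiply $\xi$ by a random sign.

Three observations in $B_{t_1},B_{t_2},B_{t_3}$ have likelihood proportional to

$$\prod_{i=1}^3p_{t_i}\big(1+y_i\gamma h(1-|w_i|)\xi_{t_i}\big).$$

The terms of degree zero in $\xi$ have equal means under the two priors. The odd terms have mean zero. The quadratic terms have equal means by the construction of the lists. So Step 2 applies with $r=4$, and (3) completes the proof of (a).

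*Step 4: Two priors for estimation.* Fix $r\ge3$ and distinct numbers $v_1,\dots,v_r$ close to $1/2$. By the Vandermonde determinant, there are $\eta_i\in[-1,1]$ with

$$\sum_i\eta_iv_i\ne0,\qquad\sum_i\eta_iv_i^j=0\quad(2\le j\le r-1).$$

Under $\pi_l$, choose $i$ uniformly and put $p=(0,v_i,1-v_i)$. With probability $(1+(-1)^l\eta_i)/2$ let $\xi=\pm(1,1,0)$, with a random sign, and otherwise let $\xi=0$. The set $I_1$ is always correct.

In the likelihood of $r-1$ observations, a term of positive even degree in $\xi$ carries a polynomial in $p_1$ that is divisible by $p_1^2$ and has degree at most $r-1$. Hence Step 2 applies. Moreover,

$$L^*=1-\frac{ch^2}K\sum_{\text{sites}}p_1\xi_1^2,$$

and $p_1\xi_1^2$ has different means under the two priors. By the law of large numbers, the estimation risk is at least $ch^2$. The exponent in (3) tends to $2/k$ as $r\to\infty$.

Finally, the bound $cn^{-1/2}$ follows by taking $X$ uniform and $Y=\pm1$, and comparing $m\equiv1/2$ with $m\equiv1/2+n^{-1/2}/4$. □

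Without density bounds, atoms of the design can imitate the evidence against a wrong feature set. We express this by a mixture with signed weights, in the spirit of the finite de Finetti theorem of Kerns and Székely [12]. The use of polynomials of degree $\log n$ follows Valiant and Valiant [18], Jiao et al. [11] and Wu and Yang [19].

**Theorem 2** *For $k\ge5$,*

$$R_n(\mathcal D)\ge c\,(n\log n)^{-2/k}.$$

**Proof.** Put $M=\lceil2\log n\rceil$, $\lambda=1/M$ and $K=nM$. Use the sites and balls of the preceding proof. The total variation norm of a signed measure is denoted by $\|\cdot\|$.

*Step 1: One point as a signed Poisson mixture.* We construct a signed measure $\sigma$ on $[0,\infty)$, of total mass one, with

$$\|\sigma\|\le257M,\qquad\int s\,|\sigma|(ds)\le2,\qquad\Big\|\int\mathrm{Poi}(s)\,\sigma(ds)-\delta_1\Big\|\le4e^{-M}.\tag{4}$$

For a polynomial $P$ of degree at most $M$, Markov's inequality gives $\max|P'|\le32M\max|P|$ on $[0,M/16]$. Consequently,

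$$|P(0)|\le2\max_{[1/(64M),\,M/16]}|P|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau$ on this last interval with $\|\tau\|\le2$ and $\int P\,d\tau=P(0)$ for all such $P$. Define $\sigma$ by

$$\int g\,d\sigma=g(0)+\int\frac{g(s)-g(0)}s\,\tau(ds).$$

The first two bounds in (4) follow at once.

For the third, let $|u|\le1$ and $g(s)=\mathbf E\,u(N)$ with $N\sim\mathrm{Poi}(s)$. Then $|g^{(i)}|\le2^i$ and $g(0)+g'(0)=u(1)$. By Taylor's formula, $(g(s)-g(0))/s$ is a polynomial of degree at most $M$ with constant term $g'(0)$, plus a remainder. On $[0,M/16]$ the remainder is at most $2(M/8)^{M+1}/(M+2)!\le2e^{-M}$. This proves (4).

*Step 2: Diffuse and atomic sites.* A *state* $\omega$ of a site consists of a finite measure on $B_0\cup B_1\cup B_2$ and a regression function there. Let $Q_\omega$ be the law of the Poisson process with this intensity, whose points carry independent responses $\pm1$ with the prescribed means.

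The *diffuse* states $\omega_1,\omega_2$ have mass $\lambda$, proportions $p=(\frac13,\frac13,\frac13)$, and $\xi=(1,1,0)$ and $\xi=(1,0,1)$, respectively. Denote their regression functions by $g_1,g_2$.

An *atomic* state has masses $s_1,\dots,s_j\ge0$ at points $x_1,\dots,x_j$ with distinct local coordinates $w_i$. Its regression function is $\theta g_1$ or $\theta g_2$, where

$$0\le\theta\le\rho:=\min\Big\{1,\ \min_{i\ne i'}|w_i-w_{i'}|\Big\}.$$

Its values at two atoms differ by at most $\gamma h\rho$. By facts 1 and 2 in the preceding proof, an atomic state respects the Lipschitz condition for both $I_1$ and $I_2$.

Define a signed measure $\Sigma_l$ on atomic states as follows. Draw $j\sim\mathrm{Poi}(\lambda)$, and draw $x_1,\dots,x_j$ independently from the normalized intensity of $\omega_l$. Let $\beta_0,\dots,\beta_{k-1}$ be the Lagrange weights that extrapolate from the nodes $\theta_i=i\rho/(k-1)$ to the point 1. They satisfy

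$$\sum_i\beta_i=1,\qquad\sum_i|\beta_i|\le C\rho^{1-k}.$$

Give weight $\beta_i$ to the regression function $\theta_ig_l$, and integrate the masses against $\sigma^{\otimes j}$. Then $\Sigma_l$ has total mass one.

The $w_i$ are uniform on a $k$-dimensional ball, so $\mathbf E\{\rho^{1-k}|j\}\le C(1+j^2)$. Since $\lambda\|\sigma\|\le257$, we get

$$\|\Sigma_l\|\le C\sum_j(1+j^2)\frac{(\lambda\|\sigma\|)^j}{j!}\le C,\qquad
\int\mathrm{mass}(\omega)\,|\Sigma_l|(d\omega)\le C\sum_{j\ge1}(1+j^2)\frac{\lambda^jj\|\sigma\|^{j-1}}{j!}\le C\lambda.\tag{5}$$

We next compare $\int Q_\omega\,d\Sigma_l$ with $Q_{\omega_l}$. Let $G(\theta)$ be the law of exactly one observation at each $x_i$, with regression function $\theta g_l$. Thus $Q_{\omega_l}=\mathbf E\,G(1)$. The product rule gives $\|G^{(k)}(\theta)\|/k!\le\binom jkh^k$ on $[0,1]$. The interpolation remainder formula, applied to each bounded test function, yields

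$$\Big\|G(1)-\sum_i\beta_iG(\theta_i)\Big\|\le\binom jkh^k.$$

By (4), replacing the $j$ multiplicities 1 by the signed Poisson mixtures changes each $G(\theta_i)$ by at most $(1+4e^{-M})^j-1\le2^{j+2}e^{-M}$. Taking expectations,

$$\Big\|Q_{\omega_l}-\int Q_\omega\,\Sigma_l(d\omega)\Big\|\le(\lambda h)^k+Ce^{-M}=o(1/K).\tag{6}$$

*Step 3: The two priors.* For $l=1,2$,

$$\pi_l=\frac{\delta_{\omega_l}-\Sigma_l+|\Sigma_1|+|\Sigma_2|}{\|\Sigma_1\|+\|\Sigma_2\|}$$

is a probability measure. By (5), it gives probability at least $c$ to $\omega_l$, and its remaining mass is on atomic states.

Draw the states of the sites independently from $\pi_l$. Add a uniform intensity of total mass $2n$, with $m=0$, on the part of $\mathbb T$ outside all balls $B_1,B_2$. Let $S\ge2n$ be the total mass. Dividing by $S$ gives a distribution in $\mathcal D$ with $I^*=I_l$, because a Lipschitz function on the support extends to the cube.

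By (6), the mixed laws of the two Poisson processes are at distance $o(1)$. Given the states, the process has at least $n$ points with probability at least $1-e^{-cn}$, and a random choice of $n$ of them is an i.i.d. sample. Hence the mixed laws of the samples are also at distance $o(1)$. For one value of $l$, therefore, $\widehat I\ne I_l$ with probability at least $1/2-o(1)$.

By (5), $\mathbf ES\le Cn$. With probability at least $0.9$, we have $S\le Cn$ and at least $cK$ diffuse sites. As in (1), each diffuse site contributes at least $c\lambda h^2/S$ to $\Delta(I_{l'})$ for every $l'\ne l$. For $l'\ge3$ this uses that the added intensity gives $B_{l'}$ a mass of order $n/K=\lambda$. Thus the expected loss is at least $ch^2\asymp(n\log n)^{-2/k}$. □

## 3 Selection by averaged permutations

Inequality (6) of [6] states that any $N\ge2$ points $u_i\in\mathbb R^k$, with nearest neighbor distances $\rho_i$, admit a permutation $j(\cdot)$ without fixed points such that

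$$\sum_i|u_i-u_{j(i)}|^2\le4\sum_i\rho_i^2.\tag{7}$$

A permutation gives every response the same total weight, and this has two consequences for selection. The bias is nonnegative however rough $m_I$ may be. Also, the leading random error cancels when two good feature sets are compared.

Partition $[0,1]^k$ into $K\le n$ congruent cubes. For each $k$-set $I$, group the indices $i$ according to the cube containing $X_i^I$, and define a matrix $W$ as follows.

- Within a group of size $r\ge2$, put $W_{ij}=1/(r-1)$ for $i\ne j$. This is the average of all cyclic permutations of the group.
- Apply (7) to the points that are alone in their cubes, and put $W_{i,j(i)}=1$. If there is just one such point, put $W_{ii}=1$.

All other entries are zero. Let $\widehat I$ minimize

$$\widehat L(I)=\frac1{2n}\sum_{i,j}W_{ij}(Y_i-Y_j)^2.$$

**Theorem 3** *On $\mathcal D$,*

$$\mathbf E\Delta(\widehat I)\le C\big(K^{-2/k}+\sqrt K/n\big).$$

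*In particular, for $k\le4$ the choice $K=\lfloor n^{2/(k+4)}\rfloor^k$ gives $R_n(\mathcal D)\le Cn^{-4/(k+4)}$.*

For $k\ge5$, the choice $K\asymp n$ gives $n^{-2/k}$, which is within a logarithmic factor of Theorem 2.

**Proof.** Replacing $W$ by $(W+W^T)/2$ leaves $\widehat L(I)$ unchanged. Then $W$ is symmetric and doubly stochastic, and $\sum W_{ij}^2\le2K$. The matrix $A=\mathrm{Id}-W$ has eigenvalues in $[0,2]$.

Put $u_i=m_I(X_i)$ and $\zeta^I_i=Y_i-u_i$. Then

$$\widehat L(I)=\frac{|\zeta^I|^2}n+B_I+G_I-Q_I,\qquad
B_I=\frac{u^TAu}n,\quad G_I=\frac{2u^TA\zeta^I}n,\quad Q_I=\frac{(\zeta^I)^TW\zeta^I}n.$$

Given $X_1^I,\dots,X_n^I$, the $\zeta_i^I$ are independent and centered, with variances at most 1. Hence the conditional second moment of $G_I$ is at most $8B_I/n$. Since $W$ has at most one nonzero diagonal entry, $\mathbf E|Q_I|\le(2\sqrt K+4)/n$. The inequality $(|z|-b)_+\le z^2/(4b)$ now shows that

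$$-r_I\le\widehat L(I)-\frac{|\zeta^I|^2}n\le2B_I+r_I,\qquad r_I\ge0,\quad\mathbf Er_I\le\frac{C\sqrt K}n.\tag{8}$$

The variable $(Y-m_I(X))^2-(Y-m(X))^2$ has mean $\Delta(I)$ and second moment at most $16\Delta(I)$. The same inequality gives

$$\frac{|\zeta^I|^2-|\zeta^{I^*}|^2}n\ge\frac{\Delta(I)}2-r_I',\qquad r_I'\ge0,\quad\mathbf Er_I'\le\frac Cn.\tag{9}$$

From $\widehat L(\widehat I)\le\widehat L(I^*)$, (8) and (9), we obtain

$$\Delta(\widehat I)/2\le2B_{I^*}+\sum_I(2r_I+r_I').$$

It remains to bound

$$B_{I^*}\le\frac1{2n}\sum_{i,j}W_{ij}|X_i^{I^*}-X_j^{I^*}|^2.$$

The groups of size at least two contribute at most $CK^{-2/k}$. At most $K$ points are alone in their cubes. The open balls of radii $\rho_i/2$ around them are disjoint, so $\sum\rho_i^k\le C$ and hence $\sum\rho_i^2\le C\max\{1,K^{1-2/k}\}$. By (7) and $K\le n$, we get $B_{I^*}\le C(K^{-2/k}+1/n)$. □

## 4 Selection by chains of four neighbors

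Under density bounds we can use many more cubes than observations. Partition $[0,1]^k$ into $K\ge n$ congruent cubes, and write $i\sim_Ij$ if $X_i^I$ and $X_j^I$ lie in the same cube. For $k$-sets $I,J$ define

$$T(J,I)=\frac{K^3}{n(n-1)(n-2)(n-3)}\sum_{i_1\sim_Ii_2\sim_Ji_3\sim_Ii_4}(Y_{i_2}-Y_{i_3})(Y_{i_1}-Y_{i_4}),$$

where the four indices are distinct. The middle observations look alike to $J$. The outer ones supply a prediction, based on $I$, of the difference between the middle responses. A large value of $T(J,I)$ is thus evidence against $J$. Let $\widehat I$ minimize

$$\Psi(J)=\max_I\{T(J,I)-T(I,J)\}.$$

This rule does not depend on $\Lambda$ and does not estimate any density.

Let $\bar m_I(X)$ be the conditional mean of $Y$ given the cube containing $X^I$, and put

$$\delta_I=\mathbf E\{(m(X)-\bar m_I(X))^2\}\ge\Delta(I).$$

**Theorem 4** *If the $k$-dimensional marginal densities take values in $[1/\Lambda,\Lambda]$, then, for every regression function,*

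$$\mathbf E\Delta(\widehat I)\le C\Big(\min_I\delta_I+\frac{K^{3/2}}{n^2}\Big).$$

*In particular, for $k\ge4$ the choice $K=\lceil n^{4/(3k+4)}\rceil^k$ gives $R_n(\mathcal D_\Lambda)\le Cn^{-8/(3k+4)}$.*

**Proof.** Let $p_I(X)\in[1/\Lambda,\Lambda]$ be $K$ times the probability of the cube containing $X^I$. Integrating out the ends of the chain shows that $t(J,I)=\mathbf ET(J,I)$ equals

$$K\,\mathbf E\big\{(m(X_1)-m(X_2))(\bar m_I(X_1)-\bar m_I(X_2))\,p_I(X_1)p_I(X_2)\,\mathbf 1_{[1\sim_J2]}\big\}.$$

For a function $g$ with conditional mean $\bar g_J$ on the cubes of $X^J$,

$$K\,\mathbf E\{(g(X_1)-g(X_2))^2\mathbf 1_{[1\sim_J2]}\}=2\,\mathbf E\{p_J(X)(g(X)-\bar g_J(X))^2\}.$$

For $g=m$ this lies between $2\delta_J/\Lambda$ and $2\Lambda\delta_J$. For $g=\bar m_I-m$ it is at most $2\Lambda\delta_I$. Writing $\bar m_I=m+(\bar m_I-m)$ and applying the Cauchy–Schwarz inequality, we find

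$$2\Lambda^{-3}\delta_J-2\Lambda^3\sqrt{\delta_I\delta_J}\le t(J,I)\le2\Lambda^3\big(\delta_J+\sqrt{\delta_I\delta_J}\big).$$

Since $4\Lambda^3\sqrt{\delta_I\delta_J}\le\Lambda^{-3}\delta_J+4\Lambda^9\delta_I$, it follows that

$$t(J,I)-t(I,J)\ge\Lambda^{-3}\delta_J-6\Lambda^9\delta_I.\tag{10}$$

To bound the variance, consider two chains with $j$ indices in common. If $j=0$, their terms are independent. If $j\ge1$, their union is a connected graph on $8-j$ vertices. Choose a spanning tree and integrate out its leaves one at a time. The probability that both chains are present is then seen to be at most $(\Lambda/K)^{7-j}$. There are at most $Cn^{8-j}$ such pairs, so

$$\mathbf{Var}\,T(J,I)\le C\sum_{j=1}^4\frac{K^{j-1}}{n^j}\le\frac{CK^3}{n^4}.$$

Hence $\eta=\max_{I,J}|T(J,I)-t(J,I)|$ has mean at most $CK^{3/2}/n^2$.

Let $I^\circ$ minimize $\delta_I$. By (10), for every $J$,

$$\Psi(I^\circ)\le6\Lambda^9\delta_{I^\circ}+2\eta,\qquad
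\Psi(J)\ge\Lambda^{-3}\delta_J-6\Lambda^9\delta_{I^\circ}-2\eta.$$

The first assertion follows from $\Psi(\widehat I)\le\Psi(I^\circ)$. On $\mathcal D_\Lambda$ we have $\delta_{I^*}\le kK^{-2/k}$, which gives the second. □

## 5 Selection by one-sided extrapolation

It remains to attain the logarithmic factor in Theorem 2. Put $V(I)=\mathbf{Var}\,m_I(X)$, so that $\Delta(I)=V(I^*)-V(I)$. We construct a statistic whose mean never exceeds $V(I)$ and is close to it for $I=I^*$. Its alternating weights are of the kind used for large alphabets [11, 15, 19]. They are chosen here so that the bias has a fixed sign.

Split off five independent samples whose sizes are Poisson with mean $\nu=n/10$. The data fail to suffice with probability at most $e^{-cn}$. In that case we output an arbitrary set, at negligible cost.

Put $M=1+(\log n)/500$ and

$$w_j=\frac{2(-4M)^jj!}{(2j+2)!},\qquad\psi(j)=\frac{1-w_{j+1}}{j+1}.$$

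Bisect $[0,1]^k$ repeatedly, cycling through the coordinates, down to level $q=\lceil\log_2(nM)\rceil$. Level $j$ consists of $2^j$ boxes of diameter at most $C2^{-j/k}$.

Fix $I$, and let $A$ be a box of level less than $q$, with halves $A',A''$. In sample $s$, let $N_s',N_s''$ count the observations with $X^I$ in the two halves, and let $S_s',S_s''$ be the sums of their responses. Define

$$G_s=S_s'N_s''-S_s''N_s',\qquad
Z_A=\psi(N_1')\,\psi(N_2'')\,\psi(N_3'+N_3'')\,G_4G_5.$$

Let $\widehat I$ maximize $\widehat V(I)=\nu^{-1}\sum_AZ_A$.

**Theorem 5** *For $k\ge5$, this rule satisfies*

$$\sup_{\mathcal D}\mathbf E\Delta(\widehat I)\le C(n\log n)^{-2/k}.$$

**Proof.** Let

$$\varphi(x)=e^{-x}\,\frac{\sin^2\sqrt{Mx}}{Mx}=e^{-x}\sum_{j\ge0}\frac{w_jx^j}{j!}.$$

Since $w_0=1$, a variable $N\sim\mathrm{Poi}(x)$ satisfies

$$x\,\mathbf E\psi(N)=1-\varphi(x),\qquad0\le\varphi(x)\le\min\{1,1/(Mx)\}.\tag{11}$$

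For a box $A$, let $x,y$ be $\nu$ times the probabilities of its halves, and let $a,b$ be the conditional means of $Y$ on them. Boxes with $xy=0$ contribute nothing. Put

$$E_A=\frac{xy}{x+y}(a-b)^2.$$

By orthogonality of martingale differences, $\nu^{-1}\sum_AE_A$ is the variance of the conditional mean of $Y$ given the box of level $q$. This variance is at most $V(I)$. For $I=I^*$ it is at least $V(I^*)-C2^{-2q/k}$.

We have $\mathbf EG_s=xy(a-b)$, so (11) gives

$$\mathbf EZ_A=E_A(1-\varphi(x))(1-\varphi(y))(1-\varphi(x+y)),$$

and therefore $0\le E_A-\mathbf EZ_A\le3(a-b)^2/M$. Thus $\mathbf E\widehat V(I)\le V(I)$ for every $I$. For $I=I^*$, the difference $|a-b|$ is at most the diameter of $A$, whence

$$V(I^*)-\mathbf E\widehat V(I^*)\le C2^{-2q/k}+\frac C{\nu M}\sum_{j<q}2^{j(1-2/k)}\le C(nM)^{-2/k}.\tag{12}$$

We turn to the variance. From $|w_j|\le(4M)^j/j!\le e^{8M}2^{-j}$ we get

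$$|\psi(j)|\le\frac{Ce^{8M}}{j+1},\qquad|\psi(j+1)-\psi(j)|\le\frac{Ce^{8M}}{(j+1)^2}.$$

We use the Poisson bounds $\mathbf E(N+1)^{-r}\le C(1+x)^{-r}$, for $r=2,4$, and $\mathbf{Var}\,g(N)\le x\,\mathbf E(g(N+1)-g(N))^2$. They give

$$\mathbf E\psi(N)^2\le\frac{Ce^{16M}}{(1+x)^2},\qquad\mathbf{Var}\,\psi(N)\le\frac{Ce^{16M}}{(1+x)^3}.$$

Independence of the two halves gives

$$\mathbf EG_s^2\le4xy(1+x)(1+y),\qquad\mathbf{Var}\,G_s\le4xy(1+x+y).$$

For each of the five factors of $Z_A$, the variance bound is at most $C/(1+\min\{x,y\})$ times the second moment bound. The product of the five second moment bounds is at most $Ce^{48M}\min\{x,y\}^2$. For independent factors,

$$\mathbf{Var}\prod_iU_i\le\sum_i\mathbf{Var}\,U_i\prod_{j\ne i}\mathbf EU_j^2,$$

and hence $\mathbf{Var}\,Z_A\le Ce^{48M}\min\{x,y\}$.

The variables $Z_A$ of one level are independent, and the corresponding values of $x+y$ sum to $\nu$. Adding the standard deviations of the $q$ levels gives

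$$\mathbf E|\widehat V(I)-\mathbf E\widehat V(I)|\le Cqe^{24M}n^{-1/2}\le Cn^{-0.45}.\tag{13}$$

Finally, $\widehat V(\widehat I)\ge\widehat V(I^*)$ and $\mathbf E\widehat V(I)\le V(I)$ imply

$$\Delta(\widehat I)\le V(I^*)-\mathbf E\widehat V(I^*)+2\max_I|\widehat V(I)-\mathbf E\widehat V(I)|.$$

Since $2/k\le0.4$, the theorem follows from (12) and (13). □

As $\mathcal D_\Lambda\subset\mathcal D$, all entries of the table in Section 1 are now established. The lower bounds use strong dependence among $k+1$ features, which both classes allow. We have not determined whether the rate improves further when the joint density of all $d$ features is bounded away from zero and infinity.
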